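\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Plo}{\underline{P}}
\newcommand{\Phigh}{\overline{P}}

\begin{document}
\title{Locally Repairable Codes with Unequal Node Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file that must be recoverable from any $k$ of $n$ nodes occupies at least $n/k$ times its own size.
If each node must also be repairable from $r$ others, and all nodes have the same size, then for long codes this overhead is multiplied by $1+1/r$.
We ask how much storage locality costs when the designer may choose the node sizes.

We show that the cost becomes additive.
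For long codes of fixed relative distance $\delta$, linear or nonlinear, the least overhead is $n/k+(1+o(1))/r$, where $o(1)$ vanishes as $r$ grows, uniformly in $\delta$.
For every fixed $r$, equal sizes are asymptotically optimal if and only if $\delta\le 1/(r+1)$.
Finally, for $r<k<n$ we give explicit Reed--Solomon based codes with overhead at most $n/k+c_r+(r+1)^2/k$, where $c_r=\min_{1\le j\le r}\frac{j+1}{j(r+1-j)}$.
The constant $c_r$ is optimal once $n/k$ exceeds a threshold exponential in $r$.
\end{abstract}

\section{Introduction}

Erasure-coded storage systems spend much of their effort rebuilding single failed nodes.
Locally repairable codes (LRCs) reduce this effort by letting each node be rebuilt from at most $r$ others, and they have been implemented in large clusters \cite{azure,xoring}.
At a given level of fault tolerance, the saving is paid for with extra storage.

This payment is well understood when all nodes have the same size $\alpha$.
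Extending the bound of Gopalan \textit{et al.} \cite{ghsy} for scalar linear codes, Papailiopoulos and Dimakis \cite{pd} proved that every code of length $n$ and locality $r$ for a file of size $M$ has distance
\begin{equation}\label{eq:pd}
d\le n-\left\lceil \frac{M}{\alpha}\right\rceil-\left\lceil \frac{M}{r\alpha}\right\rceil+2 .
\end{equation}
If any $k$ nodes recover the file, then \eqref{eq:pd} gives $n\alpha/M\ge(1+\frac1r)\frac{n}{k+1}$.
Their explicit construction has overhead $(1+\frac1r)\frac nk$ when $(r+1)\mid n$.
Thus locality multiplies the overhead of a maximum-distance separable (MDS) code by about $1+1/r$.

The same paper defines the \emph{effective rate} of a code with symbols $Y_1,\dots,Y_n$ as $M/\sum_i H(Y_i)$.
This quantity charges each node only for what it stores, whereas \eqref{eq:pd} charges each node for the size of the largest one.
Without locality the distinction is immaterial, because striping a code over all permutations of the nodes equalizes their sizes.
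Striping destroys locality, however, since different stripes use different helpers.
This leaves a basic question: \emph{what is the best effective rate of an LRC?}

To our knowledge, later work does not address it.
The bound \eqref{eq:pd} has been refined to account for the alphabet \cite{cm} and for overlaps between repair groups \cite{wz14,wz15,wfeh}, always with a common symbol size.
Its polymatroid version \cite{wfh} permits unequal entropies, but measures them against a common upper bound.
The codes of \cite{ks,zy} have unequal localities and equal sizes.
Closest to our setting, Cavicchioni, Guerrini and Lavauzelle \cite{cgl} study locality over mixed alphabets.
They weight both distance and locality by symbol size, and their bound retains the factor $1+1/r$.
Here, as in \cite{pd}, failures and helpers are counted in nodes.
Unequal nodes have also been studied for repair bandwidth \cite{erhp,vyl}, including systems with one large node \cite{vyl}, and for recovery from random sets of nodes \cite{ldh}.

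\medskip
\noindent{\bf Our Contributions:}
We show that the factor $1+1/r$ can be avoided, and we determine, for long codes, exactly when equal sizes are optimal.
All our lower bounds on storage hold for nonlinear codes.

\begin{defin}
Let $1\le k<n$ and $r\ge1$.
An $(n,k,r)$-LRC with node sizes $\alpha_1,\dots,\alpha_n$ encodes a file of entropy $M>0$ into symbols $Y_1,\dots,Y_n$ with $H(Y_i)\le\alpha_i$.
Any $k$ symbols determine the file, and each symbol is a function of at most $r$ other symbols.
The total storage is $W=\sum_i\alpha_i$, and the \emph{price of locality} is
\[
P(n,k,r)=\inf \frac WM-\frac nk ,
\]
where the infimum is over all such codes and all node sizes.
\end{defin}

For $\delta\in(0,1)$ put $\kappa=1-\delta$.
Let $\Plo_r(\delta)$ and $\Phigh_r(\delta)$ be the lower and upper limits of $P(n,\lceil\kappa n\rceil,r)$ as $n\to\infty$.
If the sizes are required to be equal, both limits are $1/(\kappa r)$ by the results quoted above.\footnote{If $(r+1)\nmid n$, use the construction of \cite{pd} with $k-r$ in place of $k$, and duplicate at most $r$ nodes.}
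Define
\[
c_r=\min_{1\le j\le r}\frac{j+1}{j\,(r+1-j)},
\]
with $j$ an integer.
Taking $j=1$ gives $c_r\le 2/r$, and taking $j=\lceil\sqrt r\,\rceil$ shows that $c_r=1/r+O(r^{-3/2})$.

\medskip
\noindent{\it 1) An additive law for the price of locality:}

\begin{theo}\label{th:add}
For every $r\ge1$ and $\delta\in(0,1)$,
\[
\frac1{r+1/\delta}\le \Plo_r(\delta)\le\Phigh_r(\delta)\le c_r .
\]
Moreover, $r\Plo_r(\delta)$ and $r\Phigh_r(\delta)$ tend to $1$ as $r\to\infty$, uniformly in $\delta\in(0,1)$.
\end{theo}

\noindent
For large $r$, locality therefore costs a $1/r$ fraction of the \emph{file}.
With equal sizes it costs a $1/r$ fraction of the \emph{MDS-encoded file}, which is $n/k$ times as much.

\medskip
\noindent{\it 2) A sharp threshold for the optimality of equal sizes:}

\begin{theo}\label{th:thr}
Let $r\ge1$.
If $\delta\le\frac1{r+1}$, then $\Plo_r(\delta)=\Phigh_r(\delta)=\frac1{\kappa r}$.
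If $\delta>\frac1{r+1}$, then
\[
\Phigh_r(\delta)\le\frac{1-\varphi}{\kappa r}<\frac1{\kappa r},
\qquad\text{where }\ \varphi=\frac{(r+1)\delta-1}{r^2+r-1}.
\]
\end{theo}

\noindent
Up to the threshold, the explicit codes of \cite{pd} have asymptotically the best effective rate among all LRCs.
Beyond it, no family with equal sizes does.

\medskip
\noindent{\it 3) Explicit codes that are optimal at low rates:}

\begin{theo}\label{th:exp}
Let $r<k<n$. An explicit linear code shows that
\[
P(n,k,r)\le c_r+\frac{(r+1)^2}{k}.
\]
Conversely, if $n\ge (r+1)\,33^{r+1}k$, then $P(n,k,r)\ge c_r-8r/k$.
\end{theo}

\noindent
The gain is visible at modest lengths.
For $(n,k,r)=(60,12,2)$, an MDS code has overhead $5$, and \eqref{eq:pd} forces overhead at least $7.5$ on every LRC with equal sizes.
Our explicit code has overhead $74/12<6.17$.

These codes place extra information on a few large nodes, which we call \emph{hubs}.
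Very large hubs are not essential.
For fixed $\delta$, the price $(1+o(1))/r$ is also achieved with every node at most a constant times larger than an MDS node, the constant being independent of $n$ (Proposition~\ref{pr:bounded}).

Section~\ref{sec:prelim} attaches a combinatorial structure to an arbitrary LRC.
Section~\ref{sec:bounds} uses it to prove the lower bounds.
Section~\ref{sec:random} gives an exact capacity formula for prescribed node sizes and derives the random constructions.
Section~\ref{sec:explicit} presents the explicit codes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\alpha(T)=\sum_{i\in T}\alpha_i$, $Y_T=(Y_i)_{i\in T}$ and $z_+=\max(z,0)$.
For each node $i$ we fix a set $\mathcal R(i)\subseteq[n]\setminus\{i\}$ of at most $r$ nodes that determine $Y_i$.

In asymptotic arguments, $r$ and $\delta$ are fixed, $k=\lceil\kappa n\rceil$, and $n\to\infty$.
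We then put $\kappa_n=k/n$ and $\delta_n=1-\kappa_n\le\delta$.
Error terms are uniform over all codes.

\begin{defin}[Layout and cut]
A \emph{layout} is a sequence of \emph{groups} $\Gamma_1,\dots,\Gamma_N\subseteq[n]$, each with at most $r+1$ nodes, such that the sets
$B_b=\Gamma_b\setminus(\Gamma_1\cup\dots\cup\Gamma_{b-1})$
are nonempty and partition $[n]$.
The \emph{head} $v_b$ of $\Gamma_b$ is a designated largest node of $B_b$, and $\beta_b=\alpha_{v_b}$.
For $T\subseteq[n]$, set
\[
\cut(T)=\alpha(T)-\sum_{b:\ \Gamma_b\subseteq T}\beta_b .
\]
\end{defin}

Every layout has $N\ge n/(r+1)$.
We obtain a layout from a code by the greedy collection of repair groups used in \cite{ghsy,pd,wz14}, now taking the largest available node first.

\begin{lem}\label{le:layout}
Every $(n,k,r)$-LRC has a layout with the following properties.
\begin{enumerate}
\item[(i)] The head $v_b$ is a largest node outside $\Gamma_1\cup\dots\cup\Gamma_{b-1}$.
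\item[(ii)] Deleting from a set $T$ the heads of any family of groups contained in $T$ does not change $H(Y_T)$. In particular, $H(Y_T)\le\cut(T)$.
\item[(iii)] For every $X\subseteq[n]$,
\begin{equation}\label{eq:erase}
M\le\cut([n]\setminus X)+W\,\frac{(|X|-(n-k))_+}{n-k}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
While some node is uncovered, choose $v_b$ as in (i) and set $\Gamma_b=\{v_b\}\cup\mathcal R(v_b)$.
No group contains the head of a later group.
The deleted heads in (ii) can therefore be rebuilt in increasing order of $b$.

If $|X|\le n-k$, then (iii) follows from (ii).
Otherwise, the file is determined by $[n]\setminus X$ together with the $|X|-(n-k)$ smallest nodes of $X$.
These added nodes have total size at most $W(|X|-(n-k))/|X|$.
\end{proof}

We also use two standard probabilistic facts \cite{blm}.
If a function of independent random variables changes by at most $a_i$ when the $i$-th variable changes, then its variance is at most $\sum_i a_i^2$ (Efron--Stein).
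A sum of at most $n$ independent indicators exceeds its mean by $t$ with probability at most $\exp(-2t^2/n)$ (Hoeffding).

\section{Universal Bounds on the Total Storage}\label{sec:bounds}

Throughout this section we fix a code and the layout of Lemma~\ref{le:layout}.
With equal sizes, one bounds $M$ by collecting groups until they cover $k$ nodes.
With unequal sizes, those nodes may hold far more than their share of $W$.
We therefore look for sets that contain many whole groups without favoring the large nodes.

\subsection{Small relative distance}

\begin{prop}\label{pr:high}
If $\delta\le 1/(r+1)$, then $\Plo_r(\delta)\ge 1/(\kappa r)$.
\end{prop}

\begin{proof}
Put each set $B_b$ into $X$ independently with probability $\delta_n$.
Then $|X|$ has mean $n-k$ and variance at most $\sum_b|B_b|^2\le(r+1)n$.
The last term of \eqref{eq:erase} thus has expectation $o(W)$.

The group $\Gamma_b$ meets at most $j=r+1-|B_b|$ of the sets $B_{b'}$ with $b'\ne b$.
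Hence
\[
\Pr(\Gamma_b\cap X=\emptyset)\ge\kappa_n^{1+j}\ge\kappa_n(1-j\delta_n)\ge\kappa_n\frac{|B_b|}{r+1}.
\]
Since $\sum_b|B_b|\beta_b\ge W$, taking expectations in \eqref{eq:erase} gives $M\le\frac{r}{r+1}\kappa_nW+o(W)$.
\end{proof}

Together with the codes of \cite{pd}, this proves the first part of Theorem~\ref{th:thr}.

\subsection{Arbitrary relative distance}

For larger $\delta$, independent erasures may destroy almost every group.
We reverse the procedure: we first protect a random family of groups, and then erase only among the unprotected nodes.
A node in many groups is rarely unprotected.
To erase all nodes equally often, we must mix several levels of protection.

\begin{defin}[Schedule]
Let $D$ be a random variable with finitely many values, all nonnegative integers, and let $0<\delta<1$.
A \emph{$\delta$-schedule} for $D$ is a finite list of phases $(\pi_j,\theta_j,q_j)$.
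Here $(\pi_j)$ is a probability vector, $\theta_j\in(0,1]$, and $q_j$ is a function on the support of $D$.
We require $\E\,q_j(D)=\delta$ for each $j$, and, at every value of $D$,
\[
0\le q_j(D)\le\theta_j^{D},\qquad \sum_j\pi_jq_j(D)=\delta .
\]
The \emph{yield} of the schedule is $\Lambda=\sum_j\pi_j(1-\theta_j)$.
\end{defin}

\begin{lem}\label{le:use}
Let $U\subseteq[n]$ with $|U|>n-k$, let $\delta'=(n-k)/|U|$, and let $t\le N$.
Let $D_i$ count the groups among $\Gamma_1,\dots,\Gamma_t$ that contain $i$, and let $D=D_i$ for a uniform $i\in U$.
If $D$ has a $\delta'$-schedule of yield $\Lambda$, then
\[
M\le W-\delta'\alpha(U)-\Lambda\sum_{b\le t}\beta_b+o(W).
\]
\end{lem}

\begin{proof}
Choose phase $j$ with probability $\pi_j$.
Protect each of the $t$ groups independently with probability $1-\theta_j$.
If $i\in U$ lies in no protected group, put it into $X$ with probability $q_j(D_i)/\theta_j^{D_i}$, using an independent coin.

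Within phase $j$ we have $\Pr(i\in X)=q_j(D_i)$, so $|X|$ has mean $n-k$.
A group's coin changes $|X|$ by at most $r+1$, and a node's coin changes it by at most $1$.
The variance within each phase is therefore at most $(r+2)^2n$.

Averaged over the phases, each $i\in U$ lies in $X$ with probability $\delta'$, and each of the $t$ groups avoids $X$ with probability at least $\Lambda$.
Now take expectations in \eqref{eq:erase}.
\end{proof}

Overlaps between groups lower the yield, but they also increase the number of groups.
The next lemma, which is the main step of the proof, shows that the second effect compensates for the first.

\begin{lem}\label{le:sched}
Suppose that $D\ge1$ and $\E D=m$.
For every $\delta\in(0,1)$, there is a $\delta$-schedule for $D$ with yield at least $\kappa^2/m$, where $\kappa=1-\delta$.
\end{lem}

\begin{proof}
We use induction on the size of the support of $D$.
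Let $L$ be the least value of $D$.
Choose $\theta\in(0,1)$ with $\E\theta^D=\delta$, and put
\[
y=1-\theta,\qquad \tau=\E\theta^{D-L}=\delta/\theta^L .
\]

Suppose first that $\tau\ge\kappa$. This includes the case of constant $D$.
Then $\kappa\theta^D\le\delta$, so the phases $(\kappa,\theta,\theta^D)$ and $(\delta,1,1-\kappa\theta^D/\delta)$ form a schedule.
Bernoulli's inequality gives $\delta\ge1-my$, and so the yield is $\kappa y\ge\kappa^2/m$.

Now let $\tau<\kappa$, and put $\rho(D)=1-\theta^{D-L}$.
Let $D'$ have the law of $D$ reweighted by $\rho/(1-\tau)$.
Its support omits $L$, and its mean is at most $(m-L\tau)/(1-\tau)$.
Apply the induction hypothesis to $D'$ with $\delta'=\delta/(1-\tau)<1$, and call the resulting phases $(\pi_j',\theta_j',q_j')$.
For $D$, take the phases
\[
(\tau,\theta,\theta^D)\qquad\text{and}\qquad\big((1-\tau)\pi'_j,\ \theta'_j,\ \rho\,q'_j\big).
\]
They form a $\delta$-schedule, since $\E[\rho q_j']=(1-\tau)\delta'=\delta$ and $\tau\theta^D+\delta\rho(D)=\delta$.
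Its yield satisfies
\[
\Lambda\ge\tau y+\frac{(\kappa-\tau)^2}{m-L\tau}.
\]
Put $\mu=m/L\ge1$ and $z=1-Ly$. Then
\[
L\Big(\Lambda-\frac{\kappa^2}m\Big)\ge\tau(1-z)+\frac{(\kappa-\tau)^2}{\mu-\tau}-\frac{\kappa^2}\mu
=\tau\left(\frac{(\mu-\kappa)^2}{\mu(\mu-\tau)}-z\right).
\]
It remains to prove that
\begin{equation}\label{eq:Q}
Q:=(\mu-\kappa)^2-z\mu(\mu-\tau)\ge0 .
\end{equation}
We may assume $z>0$.
Bernoulli's inequality gives $z\le\theta^L$, and hence $z\tau\le\delta$.

\medskip
\noindent\underline{Case {\it i)} $\mu\le2$:}
Write $\mu=1+s$, so that $\mu-\kappa=s+\delta$.
Again by Bernoulli's inequality, $\tau\ge1-(m-L)y=1-s+sz$.
Therefore
\begin{align*}
Q&\ge s^2+z\tau(1+3s)-z(1+s)^2\\
&\ge s^2-4s^2z+s(1+3s)z^2\ \ge\ s^2(1-2z)^2,
\end{align*}
where the last step uses $s\le1$.

\medskip
\noindent\underline{Case {\it ii)} $\mu\ge2$:}
Put $v=1/\mu\le1/2$.
Jensen's inequality gives $\theta^m\le\delta$, that is, $\theta^L\le\delta^v$.
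So $z\mu(\mu-\tau)\le\theta^L\mu(\mu-\tau)\le\delta^v\mu^2-\delta\mu$, and
\[
\frac Q\mu\ge g(v)+\kappa^2v+3\delta-2,\qquad
g(v)=\frac{1-\delta^v}{v}=\int_\delta^1u^{v-1}\,du .
\]
The function $g$ is convex.
Replacing it by its tangent at $v=1/2$ gives a lower bound that is affine in $v$, so it suffices to check that bound at $v=1/2$ and $v=0$.
With $x=\sqrt\delta$ we have $g(\frac12)=2(1-x)$ and $g'(\frac12)=-4x\ln x-4(1-x)$.
The two values are then
\[
\tfrac12\big(x^4+(2x-1)^2\big)\qquad\text{and}\qquad 2-4x+3x^2+2x\ln x .
\]
The first is nonnegative.
For the second, use the tangent-line bound $x\ln x\ge x/3-e^{-2/3}\ge x/3-0.52$.
The value is at least $3x^2-\frac{10}3x+0.96$, which is positive because its discriminant is negative.
This proves \eqref{eq:Q}.
\end{proof}

\begin{prop}\label{pr:general}
For all $r$ and $\delta$, we have $\Plo_r(\delta)\ge1/(r+1/\delta)$.
\end{prop}

\begin{proof}
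Choose the unit of entropy so that $M=k$. Set
\[
\omega=\frac1{r+1/\delta_n},\qquad\lambda=(r+1)\omega<1,\qquad\text{so that}\quad(n-k)(1-\lambda)=\omega k .
\]
Let $U=\{i:\alpha_i\ge\lambda\}$, $\nu=n-|U|$ and $A=\alpha([n]\setminus U)\le\lambda\nu$.
Any $k$ nodes have total size at least $k$, so $\nu<k$.
Put $k'=k-\nu$ and $\kappa'=k'/|U|$.

By Lemma~\ref{le:layout}(i), the groups with heads in $U$ form an initial segment $\Gamma_1,\dots,\Gamma_t$ that covers $U$.
The variable $D$ of Lemma~\ref{le:use} thus satisfies $D\ge1$ and $\E D\le t(r+1)/|U|$.
Also $\sum_{b\le t}\beta_b\ge\lambda t$.
Lemmas~\ref{le:use} and~\ref{le:sched} give
\begin{equation}\label{eq:Delta}
k\le A+\kappa'\alpha(U)-\Delta,\qquad\text{with }\ \Delta=\omega\kappa'k'-o(W).
\end{equation}
The inequality also holds with $\Delta=0$: add a uniformly random $k'$-subset of $U$ to $[n]\setminus U$.

We have $1/\kappa'=1+(n-k)/k'$ and $k-A\ge k'+(1-\lambda)\nu$.
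For either choice of $\Delta$, it follows that
\[
W=A+\alpha(U)\ge k+\frac{(n-k)(k-A)}{k'}+\frac\Delta{\kappa'}
\ge n+\frac{\omega k\nu}{k'}+\frac\Delta{\kappa'} .
\]
If $\nu\ge k'$, the choice $\Delta=0$ gives $W\ge n+\omega k$.
Otherwise $\kappa'\ge k/(2n)$, and the choice in \eqref{eq:Delta} gives $W\ge n+\omega\nu+\omega k'-o(W)=n+\omega k-o(W)$.
Divide by $M=k$ and let $n\to\infty$.
\end{proof}

This bound weakens as $\delta\to0$. In that range a simpler schedule suffices.

\begin{prop}\label{pr:small}
If $\delta<1/2$ and $L\ge4$ is an integer, then for every $r$,
\[
\Plo_r(\delta)\ge\frac{\Lambda_0}{r+1},\qquad\text{where }\ \Lambda_0=\min\Big(1-\frac2L,\ \kappa\Big)\big(1-(2\delta)^{1/L}\big).
\]
\end{prop}

\begin{proof}
In Lemma~\ref{le:use} take $U=[n]$ and $t=\lceil n/(r+1)\rceil$.
At most $(b-1)(r+1)$ nodes are larger than $v_b$, so $(r+1)\sum_{b\le t}\beta_b\ge W$.
For $n\ge r$ we have $\E D\le2$, and therefore $p:=\Pr(D\le L)\ge1-2/L\ge1/2$.

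Let $\pi=\min(p,\kappa_n)$ and $q(D)=(\delta_n/p)\mathbf 1[D\le L]$.
The two phases
\[
\big(\pi,\ (\delta_n/p)^{1/L},\ q\big)\qquad\text{and}\qquad\Big(1-\pi,\ 1,\ \frac{\delta_n-\pi q}{1-\pi}\Big)
\]
form a $\delta_n$-schedule of yield at least $\Lambda_0$.
Hence $M/W\le\kappa-\Lambda_0/(r+1)+o(1)$.
The claim follows from $1/(\kappa-a)\ge1/\kappa+a$ for $0\le a<\kappa$.
\end{proof}

Given $\epsilon>0$, choose $L$ and then $\delta_0$ so that $\Lambda_0\ge1-\epsilon$ whenever $\delta\le\delta_0$.
Propositions~\ref{pr:general} and~\ref{pr:small} show that, for all $\delta$,
\begin{equation}\label{eq:uniform}
r\Plo_r(\delta)\ge\min\left(\frac{(1-\epsilon)r}{r+1},\ \frac r{r+1/\delta_0}\right).
\end{equation}
This is the uniform lower bound needed for Theorem~\ref{th:add}.

\subsection{Low rates}

When $n/k$ is large, we can find many groups whose excess storage is concentrated on a common kernel.
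The argument is in the spirit of the sunflower lemma \cite{er}, but it needs only a number of groups linear in $k$.
The factor $(j+1)/j$ in $c_r$ arises because the kernel must itself be repairable.

\begin{prop}\label{pr:low}
If $k>r$ and $n\ge(r+1)33^{r+1}k$, then $P(n,k,r)\ge c_r-8r/k$.
\end{prop}

\begin{proof}
Normalize $M=k$ and label the nodes so that $\alpha_1\ge\dots\ge\alpha_n$.
The $k$ smallest nodes have total size at least $k$, so $a:=\alpha_{n-k+1}\ge1$.
Define the excess $\xi_i=(\alpha_i-a)_+$, write $\xi(S)=\sum_{i\in S}\xi_i$, and let $\Xi=\xi([n])$. Then
\begin{equation}\label{eq:W}
W\ge k+(n-k)a+\Xi=n+(n-k)(a-1)+\Xi .
\end{equation}

\emph{Finding the kernel.}
Let $L=6(r+1)$.
Partition $[n]$ into $2L$ classes: the singletons $\{1\},\dots,\{L\}$, and the residue classes modulo $L$ of the remaining nodes.
The \emph{pattern} of a group is the set of classes that it meets.
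The number of patterns is at most $\sum_{i\le r+1}\binom{2L}i\le(12e)^{r+1}<33^{r+1}$.
Since $N\ge n/(r+1)$, some $k$ groups share a pattern.

These groups have the same intersection $K$ with $[L]$.
Their other nodes lie in a union $Z$ of at most $r+1$ residue classes.
Discard the earliest of the $k$ groups.
The others have their heads outside $K$, and in particular $j:=|K|\le r$.

Put $p=r+1-j$, and select $t=\lfloor(k-j)/p\rfloor$ of the remaining groups. This is possible because $1\le t\le k-1$.
Their union has at most $k$ nodes.
Complete it to a $k$-set using nodes of zero excess, of which there are at least $k$.
Deleting the $t$ heads, Lemma~\ref{le:layout}(ii) gives
\begin{equation}\label{eq:kernel}
k\le H(Y_K)+(k-j-t)a+\xi(Z).
\end{equation}

\emph{The entropy of the kernel.}
If $j\ge1$, let $v$ be a largest node of $K$, and put $K'=K\cup\mathcal R(v)$ and $\gamma=j/(j+1)$.
Then
\[
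H(Y_K)\le\alpha(K),\qquad H(Y_K)\le\alpha(K')-\alpha_v\le\alpha(K')-\alpha(K)/j .
\]
Averaging with weights $1-\gamma$ and $\gamma$ gives $H(Y_K)\le\gamma\alpha(K')$.
If $j=0$, put $K'=\emptyset$ and $\gamma=1/4$.
In both cases $|K'|\le j+r\le 2r$, $\gamma\ge1/4$, and
\[
H(Y_K)\le\gamma\,\xi(K')+(j+r)a,\qquad \frac1{\gamma p}\ge c_r .
\]
For $j=0$, the last inequality follows from $4/(r+1)\ge2/r$.

\emph{The excess outside the kernel.}
For $i>L$, the excess $\xi_i$ is at most the average excess over $\{i-L,\dots,i-1\}\setminus K'$.
This set has at least $L-2r\ge4(r+1)$ nodes, and these sets are disjoint as $i$ runs through one residue class.
Summing over the classes of $Z$ gives $\xi(Z)\le(\Xi-\xi(K'))/4$.

Substituting both estimates into \eqref{eq:kernel}, we get
\[
k\le\gamma\Xi+(k+r-t)a\le\gamma\Xi+k+r-t+2k(a-1).
\]
Since $t\ge(k-r)/p\ge k/p-r$, it follows that $\Xi\ge c_rk-8r-8k(a-1)$.
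As $n-k\ge8k$, inequality \eqref{eq:W} now yields $W\ge n+c_rk-8r$.
\end{proof}

\section{Achievability: Random LRCs}\label{sec:random}

\subsection{The capacity for prescribed node sizes}

The cuts of a layout are the only obstruction to storing a file.
For equal sizes and disjoint groups of $r+1$ nodes, this is the flow-graph argument of \cite{pd}.
Scalar constructions with overlapping groups appear in \cite{wz15,wfeh}.
We treat the general case with generic parity checks.

\begin{theo}\label{th:cap}
Let $\alpha_1,\dots,\alpha_n$ be nonnegative integers, measure entropy in $\F_q$-symbols, and let
\[
C=\max_{\text{layouts}}\ \min_{|T|\ge k}\cut(T).
\]
Every $(n,k,r)$-LRC with these sizes has $M\le C$.
If $C>0$ and $q$ is sufficiently large, then an $\F_q$-linear code attains $M=C$.
\end{theo}

\begin{proof}
The upper bound follows from Lemma~\ref{le:layout}(ii).
For the construction, fix a maximizing layout.
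Let $V\subseteq\bigoplus_i\F_q^{\alpha_i}$ be the solution space of
\[
\sum_{i\in\Gamma_b}\mathbf A_{b,i}Y_i=0,\qquad b=1,\dots,N,
\]
where $\mathbf A_{b,i}$ is a random $\beta_b\times\alpha_i$ matrix.
Let $\mathbf A$ be the matrix of the whole system.
For large $q$, with positive probability every submatrix of $\mathbf A$ has the rank it would have with independent indeterminates as the random entries.
Fix such a choice.
By the Frobenius--K\"onig theorem (see \cite{edmonds}), this rank is the least number of rows and columns that cover all the random entries of the submatrix.

For $i\in B_b$ we have $\alpha_i\le\beta_b$, so $\mathbf A_{b,i}$ has full column rank.
Thus $Y_i$ is determined by the other nodes of $\Gamma_b$, and every subspace of $V$ has locality $r$.

Let $S$ be a $k$-set, let $X=[n]\setminus S$, and let $\mathbf A_X$ consist of the columns belonging to $X$.
The projection of $V$ on $S$ has dimension
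\[
\dim V-\dim\ker\mathbf A_X\ge\alpha(S)-\sum_b\beta_b+\operatorname{rank}\mathbf A_X .
\]
Take a minimum cover of $\mathbf A_X$.
Let $X'$ be the set of nodes of $X$ all of whose columns are in the cover, and put $T=S\cup X'$.
A group not contained in $T$ has a column of $\mathbf A_X$ outside the cover, so all its rows are in the cover.
Hence $\operatorname{rank}\mathbf A_X\ge\alpha(X')+\sum_{\Gamma_b\not\subseteq T}\beta_b$, and the projection has dimension at least $\cut(T)\ge C$.

Finally, encode the file by a random linear map $\F_q^C\to V$.
For each $S$, its composition with the projection is injective with probability at least $1-C/q$.
A union bound over $S$ completes the proof.
\end{proof}

\begin{rem}
If all sizes equal $\alpha$, every cut is an integer multiple of $\alpha$.
So any equal-size LRC, even a nonlinear one, is matched over large fields by a scalar linear code of dimension $\lceil M/\alpha\rceil$ with the same $n$, $k$ and $r$.
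No divisibility condition on $n$ is needed.
\end{rem}

\subsection{Improving on equal sizes when $\delta>1/(r+1)$}

\begin{proof}[Proof of the second part of Theorem~\ref{th:thr}]
Note that $0<\varphi<1$. Put
\[
h=\left\lfloor\frac{(1-\varphi)(n-r-1)}{r(r+1)}\right\rfloor .
\]
We use $r+1$ hubs of size $h$, and give every other node size $1$.
The layout has three kinds of groups, in this order.
\begin{enumerate}
\item The hubs form one group.
\item Each hub belongs to $h$ further groups, each consisting of that hub and $r$ new nodes.
\item Each of the remaining $z=\varphi n+O(1)$ nodes forms a group with the first $r$ hubs.
\end{enumerate}

Let $|T|\ge k$, and suppose that $T$ contains $t$ hubs and $\ell\ge k-r-1$ other nodes.
If $t<r$, then $T$ contains at most $th$ groups, all of the second kind.
In this case $\cut(T)\ge\ell$.

If $t\ge r$, then the hubs and their own group contribute exactly $rh$ to the cut.
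At least $\ell-z$ of the other nodes come from groups of the second kind, so
\[
\cut(T)\ge rh+(\ell-z)\frac{r-1}r
\ge\left(\frac{1-\varphi}{r+1}+(\kappa-\varphi)\frac{r-1}r\right)n-O(1).
\]
By the definition of $\varphi$, the expression in parentheses equals $\kappa$.

Theorem~\ref{th:cap} gives a code with $M\ge\kappa n-O(1)$ and $W\le n+(r+1)h\le n+(1-\varphi)n/r$.
Hence $\Phigh_r(\delta)\le(1-\varphi)/(\kappa r)$.
\end{proof}

\subsection{Hubs of bounded size}

\begin{prop}\label{pr:bounded}
Fix $r$, $\delta$, $j\in[r]$ and $\eta>0$.
There is a constant $A$ such that, for all large $n$ and $k=\lceil\kappa n\rceil$, some $(n,k,r)$-LRC has $\max_i\alpha_i\le A\,M/k$ and
\[
\frac WM\le\frac nk+\frac{r+1}{r}\cdot\frac{\kappa^{-1/j}}{r+1-j}+\eta .
\]
\end{prop}

\noindent
For fixed $\delta$ and $j=\lceil\sqrt r\,\rceil$, the middle term is $(1+o(1))/r$ as $r\to\infty$.

\begin{proof}
Put $p=r+1-j$ and $u=\frac{r+1}{rp}\kappa^{1-1/j}$, and fix a small $\epsilon>0$.
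Take $n_0=(r+1)\lfloor\epsilon n/(r+1)\rfloor$ hubs of size $\lceil un/n_0\rceil$, arranged in disjoint groups of $r+1$.
Divide the other nodes into sets of $p$ nodes of size $1$.
The fewer than $p$ nodes left over get size $0$ and form singleton groups.
Complete each $p$-set to a group by drawing $j$ hubs independently and uniformly.

For a given set of $yn_0$ hubs, the expected number of $p$-sets whose hubs all lie in it is at most $y^jn/p$.
The actual number exceeds this by $\sqrt\epsilon\,n$ with probability at most $e^{-2\epsilon n}$.
There are at most $2^{\epsilon n}$ sets of hubs, so we can fix a layout in which this never happens.

Let $|T|\ge k$ contain $yn_0$ hubs and $\ell\ge(\kappa-\epsilon)n-p$ nodes from the $p$-sets. Then
\[
\cut(T)\ge\frac{r}{r+1}\,yun+\ell-\min\Big(\frac\ell p,\ \frac{y^jn}p+\sqrt\epsilon\,n\Big).
\]
The right side is nondecreasing in $\ell$, and $\min(\kappa,y^j)\le\kappa^{1-1/j}y$.
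Hence $\cut(T)\ge(\kappa-\epsilon-\sqrt\epsilon)n-p$.
Moreover $W\le(1+u)n$, and for large $n$ every size is at most $u/\epsilon+2$.
Apply Theorem~\ref{th:cap} with $\epsilon$ small enough.
\end{proof}

\section{Explicit Constructions}\label{sec:explicit}

The LRCs of Tamo and Barg \cite{tb} can be obtained from a Reed--Solomon code by setting a periodic set of coefficients to zero.
We let those coefficients carry data, and keep a copy of them on the hubs.
Their number depends on $k$ and not on $n$, which is why the price is additive.

\subsection{Code construction}

Let $r<k<n$, let $j$ attain the minimum defining $c_r$, and put $p=r+1-j$.
Choose $\sigma\in\{j+1,\dots,r+1\}$ with $p\mid(n-\sigma)$.
Let $q>n$ be a prime power with $p\mid(q-1)$, and let $G$ be the subgroup of $\F_q^*$ of order $p$.

The file is the polynomial $f(x)=\sum_{i=0}^{k-1}f_ix^i$ over $\F_q$, so $M=k$.
Split the vector
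\[
\mathbf z=(f_{p-1},f_{2p-1},\dots,f_{\lfloor k/p\rfloor p-1})
\]
into $j$ pieces $\mathbf z_1,\dots,\mathbf z_j$ of length $h=\lceil\lfloor k/p\rfloor/j\rceil$, padding with zeros.
The data are placed as follows.
\begin{enumerate}
\item Each of $n-\sigma$ \emph{ordinary} nodes stores one value $f(x)$, with $x$ ranging over $(n-\sigma)/p$ distinct cosets of $G$.
\item Each of the $\sigma$ \emph{special} nodes stores the top coefficients $f_{k-\sigma},\dots,f_{k-1}$.
\item Among the special nodes, $j+1$ are hubs. They also store $\mathbf z_1,\dots,\mathbf z_j$ and $\mathbf z_1+\dots+\mathbf z_j$, one vector each.
\end{enumerate}

\subsection{Repairing lost nodes}

The sum $\sum_{g\in G}g^i$ equals $p$ if $p\mid i$, and equals zero otherwise.
For every coset $wG$ we therefore have
\[
\sum_{x\in wG}x\,f(x)=p\sum_{s=1}^{\lfloor k/p\rfloor}f_{sp-1}\,w^{sp}.
\]
The right side is a sum of $j$ field elements, each of which can be computed by one of the first $j$ hubs.
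An ordinary node is rebuilt from these and from the other $p-1$ values in its coset.
This uses $j+p-1=r$ helpers, each sending one symbol.

A hub is rebuilt from the other $j$ hubs, and any other special node is copied from a hub.
So the code has locality $r$.
Every repair downloads at most $r$ times the size of the lost node, as in the explicit codes of \cite{pd}.

\subsection{Distance and total storage}

Any $k$ ordinary nodes determine $f$ by interpolation.
Any other $k$-set provides the top $\sigma$ coefficients and at least $k-\sigma$ values, which again determine $f$.
The total storage is
\[
W=n-\sigma+\sigma^2+(j+1)h\le n+r(r+1)+(j+1)\Big(\frac k{jp}+1\Big)\le n+c_rk+(r+1)^2 .
\]
With Proposition~\ref{pr:low}, this proves Theorem~\ref{th:exp}.
It also gives $\Phigh_r(\delta)\le c_r$, which together with Proposition~\ref{pr:general} and \eqref{eq:uniform} proves Theorem~\ref{th:add}.

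For the example $(n,k,r)=(60,12,2)$, take $j=1$, $p=\sigma=2$ and $q=61$.
There are $58$ nodes of one symbol and two hubs of eight symbols, so $W/M=74/12$.
With equal sizes, \eqref{eq:pd} and $d\ge49$ force $M\le8\alpha$, and hence $W/M\ge7.5$.

\section{Conclusions}

We studied the best effective rate of an LRC whose node sizes may differ.
For long codes, we determined the price of locality exactly when $\delta\le1/(r+1)$ and when the rate is exponentially small in $r$.
At every rate, we determined it to first order in $1/r$.
Equal sizes are asymptotically optimal precisely when $\delta\le1/(r+1)$.

The exact price for fixed $r$ at intermediate rates remains open, and Theorem~\ref{th:cap} turns it into a combinatorial question about layouts.
We have also not optimized disk I/O: in the explicit code, a hub reads its whole piece of $\mathbf z$ in order to send one symbol.
It would be useful to know how much of the saving survives when reads are limited as well.

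\end{document}
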